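# Exact Exponents for the Worst-Case Gain of Cubical Lempel-Ziv Coding over Scanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much a pointer code on cubical blocks of bounded total overlap can gain over Lempel-Ziv (LZ77) coding along a data-independent scan of a $d$-dimensional array, $d\ge2$. Among arrays that the cubical code compresses to ratio $\rho$, the worst-case ratio is $\rho^{1/d}$ for the best scan and $\rho^{1/(d+1)}$ for the Peano-Hilbert scan. The raster scan is a best one. Both gaps occur, along subsequences of array sizes, for finite-alphabet ergodic processes of zero entropy. If each pointer must refer to a single earlier block, both exponents equal $1/d$.

## I. Introduction

The subject of this paper is the price of turning a multidimensional array into a string before compressing it, with matching upper and lower bounds.

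The algorithms LZ77 and LZ78 [2], [3] replace pieces of a string by pointers to earlier occurrences. To treat pictures, Lempel and Ziv [4] read them along a Peano-Hilbert curve. Krueger, Montúfar, Seiler, and Siegmund-Schultze [1] objected that the curve obscures correlations, and expected it to slow down convergence. Their algorithm $\mathrm{SRU}_\phi$ parses the array into cubes. It encodes each cube by a pointer to a sub-word of an earlier cube and some additional symbols. Their analysis concerns the limit of the compression ratio and leaves the comparison with scanning open.

We ask how far ahead of scanning a cubical code can get, with any parsing whose blocks have total volume at most twice that of the array. Consider the arrays with $N=n^d$ sites that have a cubical code of ratio at most $\rho$. The table gives the largest LZ77 ratio of their scans, up to powers of $\log N$.

| A pointer refers to | Least $\rho$ | Best fixed scan | Peano-Hilbert scan |
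|---|---|---|---|
| a sub-word of one earlier block, as in [1, Sec. IV-A] | $N^{-1/2}$ | $\rho^{1/d}$ | $\rho^{1/d}$ |
| any cube in the region already encoded | $N^{-1}$ | $\rho^{1/d}$ | $\rho^{1/(d+1)}$ |

The lower bounds use binary arrays. They also hold for LZ78, grammars, and macro schemes of the scanned string.

Thus the expectation in [1] is correct for highly compressible data, and no other curve removes the loss. For each of the $(n^2)!$ scans of a square, some picture made of polylogarithmically many squares needs $n^{1-o(1)}$ phrases after scanning. The worst case of the Peano-Hilbert scan is $n^{4/3+o(1)}$, which is polynomially worse than that of reading row by row. Theorem V.2 realizes these two gaps by ergodic processes of zero entropy, along subsequences.

The gain is not available to the mainly unrepeated parsings that $\mathrm{SRU}_\phi$ is designed to produce. Suppose that block sizes never decrease and that a fixed fraction of the words of each size is new. Then sub-word pointers gain at most logarithmic factors over LZ77 along the Peano-Hilbert scan, on every array (Corollary III.3).

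The closest earlier results concern particular scans in the plane. Romana, Sciortino, and Urbina [5] gave a matrix of bounded two-dimensional complexity whose raster scan has complexity $\Omega(n)$. They remarked that no linearization seems to suit all matrices. Together with Carfagna and Manzini [6], they showed that the Peano-Hilbert scan can also lose against two-dimensional compression. We know of no earlier bound valid for all scans, and of no determination of the worst case for the Peano-Hilbert scan.

Several ingredients are borrowed. Stacks of highly compressible rows with incompressible cross-sections appear in Berman et al. [7]. Shifted binary counters, related to our address words, are used by Boneh et al. [8]. Bounding phrase counts through distinct substrings goes back to [9]. Lemma III.2 is the first-occurrence argument used for string attractors [10], and the pruned dyadic tree in Section III-B is the idea behind block trees (see [11]). We also use affine hashing [12], random primes [13], and Toeplitz arrays [14].

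Section II fixes the notation. Section III proves the upper bounds, and Section IV builds arrays with short cubical codes. Section V proves the lower bounds, which are the main contribution. Section VI discusses their scope.

## II. Settings

Fix $d\ge2$ and put $\Lambda_k=\{0,\dots,k-1\}^d$. Throughout, $n\ge2$ is a power of two, $N=n^d$, and $L=\log_2N$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We write $f\lesssim g$ for $f\le L^Cg$.

A *$k$-cube* is a translate of $\Lambda_k$. A *$k$-word* is an array on a $k$-cube, considered up to translation. A $k$-cube is *dyadic* if $k$ is a power of two and its least corner lies in $k\mathbb Z^d$. The restriction of an infinite array $x$ to $\Lambda_n$ is $x^n$.

A *description* $\mathcal D$ of an array $x$ on $\Lambda_n$ consists of:

1. cubes $\lambda_1,\dots,\lambda_b$, called blocks, with union $\Lambda_n$ and $\sum_i|\lambda_i|\le2N$;
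2. for each $i$, a possibly empty cube $\kappa_i\subseteq\lambda_i$ and a vector $t_i$ such that $\kappa_i+t_i\subseteq\lambda_1\cup\dots\cup\lambda_{i-1}$ and $x(u)=x(u+t_i)$ on $\kappa_i$;
3. the symbols on each $\lambda_i\setminus\kappa_i$, written out.

It is a *sub-word description* if each nonempty $\kappa_i+t_i$ lies in a single earlier block. This is the cubical encoder of [1], with non-leading sub-words allowed.

Let $k_i$ and $k_i'$ be the sides of $\lambda_i$ and $\kappa_i$. Put
$$a_i=k_i^d-(k_i')^d,\qquad a=\sum_ia_i,\qquad \sigma=\sum_ik_i^{d-1}.$$
The *size* of $\mathcal D$ is $|\mathcal D|=a+b$. Let $w(x)$ be the least size of a description of $x$, and $s(x)$ the least size of a sub-word description. By Hölder's inequality,
$$|\mathcal D|\le\rho N\quad\Longrightarrow\quad\sigma\le b^{1/d}(2N)^{1-1/d}\le2\rho^{1/d}N.\tag{1}$$
In a sub-word description, induction gives $|\lambda_i|\le a_1+\dots+a_i$. Hence $N\le ab$ and $s(x)\ge\sqrt N$.

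A *scan* is a bijection $\pi:\{0,\dots,N-1\}\to\Lambda_n$. It turns $x$ into the string $x\circ\pi$. A *window* of length $\ell$ is a sequence of $\ell$ consecutively visited sites. The raster scan $R$ is the lexicographic order. A *Peano-Hilbert scan* $H$ is any scan with the following standard properties.

- (H1) Consecutive sites are lattice neighbors.
- (H2) Each dyadic cube in $\Lambda_n$ is visited during one time interval.
- (H3) The dyadic cubes of a given side are traversed in at most $2^{d+1}d!$ orders, up to translation.

For a string $y$ of length $N$, let $z(y)$ be its LZ77 phrase count. This is the least number of pieces in a factorization where each piece is a single letter or has an occurrence starting earlier. Let $p_\ell(y)$ be the number of distinct substrings of length $\ell$, and let $\delta(y)=\max_\ell p_\ell(y)/\ell$. We use the known bounds [9], [11]
$$\delta(y)\le z(y)\le CL\,\delta(y).\tag{2}$$
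Up to a constant factor, $\delta(y)$ is also a lower bound for the LZ78 phrase count and for the size of every grammar or bidirectional macro scheme for $y$ [10], [11].

Over a fixed alphabet, a block or phrase takes $O(L)$ bits, apart from its written symbols. So $|\mathcal D|/N$ and $z/N$ are the compression ratios up to logarithmic factors.

## III. Scanning Codes

In this section we bound what the two classical scans can lose.

**Theorem III.1.** *Let $x$ be an array on $\Lambda_n$ and let $0<\rho\le1$.*

*(a) If $w(x)\le\rho N$, then $z(x\circ R)\le CL\rho^{1/d}N$.*

*(b) If $w(x)\le\rho N$, then $z(x\circ H)\le C\rho^{1/(d+1)}N$.*

*(c) Every sub-word description of $x$ satisfies $z(x\circ H)\le C(\sigma+L|\mathcal D|)$. In particular, if $s(x)\le\rho N$, then $z(x\circ H)\le CL\rho^{1/d}N$.*

Parts (a) and (b) rest on the following observation.

**Lemma III.2.** *Fix a description of $x$. Every pattern occurring in $x$ has an occurrence that, for some $i$, meets $\lambda_i$ and is not contained in $\kappa_i$.*

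*Proof.* Take the least $i$ such that $\lambda_1\cup\dots\cup\lambda_i$ contains an occurrence. That occurrence meets $\lambda_i$. If it lay in $\kappa_i$, its translate by $t_i$ would contradict minimality. ∎

### A. Raster Scan Coding

*Proof of Theorem III.1(a).* At most $\ell n^{d-1}$ windows of length $\ell$ pass from one row to another. The remaining windows are translates of one segment. By Lemma III.2, they show at most
$$\sum_i\Big(k_i^{d-1}(k_i+\ell-1)-(k_i')^{d-1}(k_i'-\ell+1)_+\Big)\le a+2\ell\sigma$$
distinct strings. Since $\rho N\ge1$, we have $n^{d-1}\le\rho^{1/d}N$. Hence (1) gives $\delta(x\circ R)\le n^{d-1}+a+2\sigma\le6\rho^{1/d}N$. Now apply (2). ∎

### B. Peano-Hilbert Scan Coding

Let $D_m$ be the number of distinct words of $x$ on dyadic $m$-cubes. Then
$$z(x\circ H)\le C\sum_{m=1,2,4,\dots,n}D_m.\tag{3}$$
To see this, start from $\Lambda_n$ and subdivide recursively. A dyadic cube of side $m>1$ is subdivided unless an earlier dyadic $m$-cube has the same word and the same traversal order. By (H2), the undivided cubes form a valid factorization. By (H3), at most $CD_m$ cubes of side $m$ are subdivided, and each has $2^d$ children.

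*Proof of Theorem III.1(b).* By Lemma III.2,
$$D_m\le\sum_i\Big((k_i+m-1)^d-(k_i'-m+1)_+^d\Big)\le a+C(m\sigma+bm^d).$$
For $m\le\rho^{-1/d}$ this is at most $Cm\rho^{1/d}N$, by (1). Use this bound for $m\le m_0:=\rho^{-1/(d(d+1))}$, and use $D_m\le N/m^d$ for $m>m_0$. Both geometric sums in (3) are at most $C\rho^{1/(d+1)}N$. ∎

*Proof of Theorem III.1(c).* At most $C((k_i/m)^{d-1}+1)$ dyadic $m$-cubes meet $\lambda_i$ without lying inside it. Summing over $i$ and $m$, the dyadic cubes that lie in no block contribute at most $C(\sigma+Lb)$ to (3).

If an $m$-word occurs inside a block, take the first such block $\lambda_i$. The occurrence is not inside $\kappa_i$, because $\kappa_i$ is copied from a single earlier block. By convexity, there are
$$(k_i-m+1)_+^d-(k_i'-m+1)_+^d\le a_i$$
such positions in $\lambda_i$. These words therefore contribute at most $a$ to each $D_m$. This proves the first claim, without using the bound on the total volume. The second claim follows from (1). ∎

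### C. Mainly Unrepeated Parsings

**Corollary III.3.** *Let $\mathcal D$ be a sub-word description of $x$ with non-decreasing block sides. Suppose that, for each $k$, at least a fraction $\theta>0$ of the $k$-blocks hold a word that no earlier block holds. Then*
$$z(x\circ H)\le C(\theta^{-1}+L)\,|\mathcal D|.$$

*Proof.* A block holding a new word cannot be copied in full, since no earlier block is larger. For such a block $a_i\ge k_i^{d-1}$. Thus $\sigma\le a/\theta$, and Theorem III.1(c) applies. ∎

The algorithm $\mathrm{SRU}_\phi$ parses shells $\Lambda_{(j+1)k}\setminus\Lambda_{jk}$ into $k$-cubes. It increases $k$ once a fraction $\phi$ of the $k$-blocks hold repeated words. Suppose a side $k$ is used for at least two shells. Then more than a fraction $1-\phi$ of the $k$-blocks before the last of these shells hold new words, and the last shell has at most $C$ times as many blocks as its predecessor. Any single shell, including the irregular one at the boundary of $\Lambda_n$, contributes at most $Cn^{d-1}$ to $\sigma$. So, on every array, the output $\mathcal D$ of $\mathrm{SRU}_\phi$ satisfies
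$$z(x\circ H)\le C\big((1-\phi)^{-1}+L\big)|\mathcal D|+C(E+1)n^{d-1},$$
where $E$ is the number of sides used for one shell only.

## IV. Arrays with Short Descriptions

This section constructs two kinds of tiles, one for use against arbitrary scans and one against Peano-Hilbert scans. Here $k,m,q,K$ are powers of two not exceeding $n$.

### A. The Splicing Algorithm

Let $Y,Y'$ be binary $k$-words, let $\nu$ be an axis, and let $0\le t\le k$. Place $Y'$ directly after $Y$ along $\nu$. The $k$-word at offset $te_\nu$ in the resulting box is the *splice* $Y\oplus_{\nu,t}Y'$. A *program of length $g$* starts with the two constant $k$-words and lists $g$ further words, each a splice of earlier ones. Programs can be padded with trivial splices.

**Lemma IV.1.** *Let $K=qk$ with $q^d\ge2^d(g+1)$, and call the dyadic $k$-cubes of $\Lambda_K$ cells. There is a union $Z$ of $2^d(g+1)$ cells, the workspace, with the following property. For any program of length $g$, and any filling of the other cells by words of the program, $Z$ can be filled so that the array has a description with disjoint blocks and size at most $q^d+CL$.*

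*Proof.* Let $Z$ consist of the first $g+1$ dyadic $2k$-cubes. In the first of them, build the two constant words. Each needs one written symbol and $2^d-1$ copies per doubling of the side.

Use one further $2k$-cube for each splice. Copy $Y$ and $Y'$ into two cells adjacent along $\nu$, and copy the splice from their union into a third cell. Fill the unused cells of $Z$ with copies of the zero word. Every cell outside $Z$ is then one more copy. ∎

Say that a $k$-word *begins with* a box-shaped array $B$ if $B$ sits at its least corner. We build a box by building a word that begins with it. The following operations are available.

- Truncating a box at its far end is free.
- Shifting a box cyclically, along an axis in which it has length $k$, takes one splice.
- Concatenating boxes $B,B'$ of equal cross-section along $\nu$, with total length at most $k$, takes two splices. Indeed, if $Y,Y'$ begin with $B,B'$ and $B$ has length $t$, then $(Y\oplus_{\nu,t}Y)\oplus_{\nu,k-t}Y'$ begins with $BB'$.

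For a site $u$, let $[u]_\nu\in\mathbb F_2^{(d-1)\log_2k}$ list the binary digits of the numbers $u_\iota\bmod k$, $\iota\ne\nu$. An affine function $f$ on this space defines a *sheet*. This is the box $u\mapsto f([u]_\nu)$, of thickness one along $\nu$ and side $k$ otherwise.

A sheet takes at most $CL$ splices. Introduce the digits one at a time, least significant first, and keep the current box $B$ together with its complement $\bar B$. The next box is $BB$ or $B\bar B$, and its complement is $\bar B\bar B$ or $\bar BB$.

### B. Hash Tiles

Fix $0<\varepsilon\le1$ and put
$$r=8L,\qquad \ell=\lceil4r^d/\varepsilon\rceil.\tag{4}$$
Let $\mathcal P$ be the set of the first $r^2L$ primes. By Chebyshev's bound, $\max\mathcal P\lesssim1$. Given an axis $\nu$, a prime $P\in\mathcal P$, and affine functions $f_0,\dots,f_{P-1}$, consider the array
$$G(u)=f_{u_\nu\bmod P}([u]_\nu).\tag{5}$$
It shows at most $P$ different words on dyadic $k$-cubes. Each is obtained by concatenating $P$ sheets and doubling repeatedly, with truncation at thickness $k$. All of them therefore belong to a program whose length $g\lesssim1$ depends only on $d$ and $L$.

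Let $q$ be the least power of two with $q^d\ge4\cdot10^d(g+1)\ell$. For $K\ge q$, the *hash tile* of side $K$ is the array from Lemma IV.1, with $k=K/q$, that equals (5) outside $Z$. It has a description $\mathcal D$ with disjoint blocks, and
$$|Z|\le\frac{K^d}{4\cdot5^d\ell},\qquad q\le(L/\varepsilon)^C,\qquad|\mathcal D|\le(L/\varepsilon)^C.\tag{6}$$

### C. Address Tiles

**Lemma IV.2.** *Let $k\ge L^C$ with $C$ large enough, and let $m$ be the least power of two with $m^{d+1}\ge2k$. There are binary $k$-words $Y_\gamma$, $0\le\gamma<N$, each belonging to a program of length at most $CL^2$, such that the word on a dyadic $m$-cube of $Y_\gamma$ determines both $\gamma$ and the position of the cube.*

*Proof.* The hypothesis gives $4L+2\le m\le k/32$. Write $u=(u_1,u')$. Let $S_0$ be the box of thickness $m$ along the first axis, and side $k$ otherwise, whose column at $u'$ reads as follows: a one, the $L$ binary digits of $\gamma$, the binary digits of $u'$, and then zeros. Its first $2L+1\le m/2$ layers are sheets, and the rest is zero. So it takes at most $CL^2$ splices.

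List as $v_1,v_2,\dots$ the vectors $2^he_1$ with $1\le2^h<m/2$, and the vectors $2^he_\nu$ with $1\le2^h<m$ and $\nu\ge2$. Their subset sums are the $m^d/2$ integer points of $[0,m/2)\times[0,m)^{d-1}$, each obtained once.

Let $S_j$ be $S_{j-1}$ followed, along the first axis, by its shift by $v_j$. A shift along the first axis prepends zero layers and truncates. The other shifts are cyclic. Each step takes at most four splices. Since $k/m\le m^d/2$, we reach thickness $k$ before the list is exhausted. Call the result $Y_\gamma$.

By induction, $Y_\gamma$ consists of $k/m$ slabs, each equal to $S_0$ shifted by a different subset sum $\tau=(\tau_1,\tau')$. No nonzero layer leaves its slab, because $\tau_1<m/2$.

Consider a dyadic $m$-cube with least corner $(u_1,u')$. Its column at $u'$ shows $\tau_1$ zeros, a one, the digits of $\gamma$, and the digits of $u'-\tau'\bmod k$. Since $u'\equiv0\pmod m$ and $\tau'\in[0,m)^{d-1}$, this determines $\tau'$ and $u'$. Finally, $\tau$ determines the slab, and hence $u_1$. ∎

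Apply Lemma IV.1 with the least $q$ for which $q^d>2^d(g+1)$, and put $Y_\gamma$ in the cells outside $Z$. The result is an *address tile*. It has side $qk\lesssim k$, contains $Y_\gamma$, and has a description with disjoint blocks and size $\lesssim1$.

The *stamp* of a binary array $y$ is the array
$$\hat y(u)=\big(y(\lfloor u/4\rfloor),\ u\bmod4\big)$$
over the alphabet $\{0,1\}\times\mathbb Z_4^d$. Scaling a description of $y$ by four gives a description of $\hat y$ whose size is at most $4^d$ times as large.

## V. Optimality

Every exponent in Theorem III.1 is best possible, and no scan improves on the exponent of the raster scan.

**Theorem V.1.** *There is a constant $C$ such that the following hold for all sufficiently large $n$.*

*(a) For every scan $\pi$ and $L^C/N\le\rho\le1$, some binary array has $w(x)\le\rho N$ and $\delta(x\circ\pi)\gtrsim\rho^{1/d}N$.*

*(b) For every Peano-Hilbert scan $H$ and $L^C/N\le\rho\le1$, some binary array has $w(x)\le\rho N$ and $\delta(x\circ H)\gtrsim\rho^{1/(d+1)}N$.*

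*(c) For every scan $\pi$ and $L^C/\sqrt N\le\rho\le1$, some binary array has $s(x)\le\rho N$ and $\delta(x\circ\pi)\gtrsim\rho^{1/d}N$.*

The extreme cases of (a) and (b) occur for typical realizations of stationary processes.

**Theorem V.2.** *There are powers of two $n_j\uparrow\infty$, with $n_{j+1}\le2n_j\log_2n_j$, for which the following hold.*

*(a) Given any scans $\pi_j$ of $\Lambda_{n_j}$, there is a binary stationary ergodic process on $\mathbb Z_{\ge0}^d$ such that, almost surely, $w(x^{n_j})\lesssim1$ for all large $j$ and $\delta(x^{n_j}\circ\pi_j)\gtrsim n_j^{d-1}$ for infinitely many $j$.*

*(b) There is a stationary ergodic process over $2\cdot4^d$ letters such that, almost surely and for all large $j$, $w(x^{n_j})\lesssim1$ and $\delta(x^{n_j}\circ H)\gtrsim n_j^{d^2/(d+1)}$ for every Peano-Hilbert scan $H$ of $\Lambda_{n_j}$.*

*These processes have zero entropy.*

### A. Outline of the Proof

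In each case we exhibit many windows with different strings. An arbitrary scan may have windows of any shape, so we use random arrays. Lemma V.3 makes accidental agreement of two windows unlikely. What remains is to count the agreements forced by copying. Proposition V.4 does this for hash tiles, and Proposition V.5 does it for sub-word descriptions.

For Peano-Hilbert scans, Proposition V.6 shows that two equal windows in a stamped array differ by a translation preserving a dyadic grid. The addresses then rule out every nonzero translation. Finally, we insert tiles at infinitely many scales into a Toeplitz array.

### B. Formal Proof

**Lemma V.3.** *Let independent uniform bits be divided into groups. Consider affine equations over $\mathbb F_2$, each involving bits of at most two groups, and together involving at least $r$ groups. They all hold with probability at most $2^{-r/2}$.*

*Proof.* Choose a basis from among the linear parts of the equations. Every group involved in an equation is involved in a basis element. The rank is therefore at least $r/2$. ∎

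For $r=8L$ this probability is at most $N^{-4}$, which allows a union bound over all pairs of windows of a given length.

**Proposition V.4.** *Let $T\ge1$ and $\varepsilon=TK^d/N\le1$, where $K\ge(L/\varepsilon)^C$ is a power of two and $C$ is large enough. Draw an axis $\nu$ and a prime $P\in\mathcal P$ uniformly and independently. Draw $T$ hash tiles of side $K$ with parameters $\varepsilon,\nu,P$ and independent uniform affine functions.*

*Form a binary array $x$ on $\Lambda_n$ by placing disjoint copies of the tiles at fixed positions and fixing all other symbols. Each tile has one primary copy inside $\Lambda_n$, and at most $5^d$ copies in all. The other copies may be cut by the boundary. Then, for every scan $\pi$,*
$$\delta(x\circ\pi)\ge(\varepsilon/L)^C\,N/K$$
*with probability at least $1/(8d)$.*

*Proof.* Let $r,\ell$ be as in (4). Since $\varepsilon N\ge K^d$, the hypothesis ensures $K\ge q$ and $\ell\le\varepsilon N/16$.

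Consider a site in a copy of a tile, outside the workspace, with coordinates $u$ relative to that copy. Its *layer* is the pair formed by the index of the tile and $u_\nu\bmod P$. Two such sites are *twins* if they have the same layer and the same vector $[u]_\nu$. A site has at most $5^dq^{d-1}K$ twins, itself included.

*Part one: many windows meet many layers.* Mark the sites of the primary copies outside the workspaces. There are at least $7\varepsilon N/8$ of them, and all but at most $2\ell$ lie in exactly $\ell$ windows of length $\ell$. So there are at least $3\varepsilon\ell N/4$ incidences between windows and marked sites.

Windows with fewer than $\varepsilon\ell/4$ marked sites account for at most $\varepsilon\ell N/4$ incidences. Hence at least $\varepsilon N/2$ windows have at least $\varepsilon\ell/4\ge r^d$ marked sites. By (6), at most $\varepsilon N/4$ windows meet a workspace. This leaves a non-random family $\mathcal W$ of at least $\varepsilon N/4$ windows that avoid all workspaces and contain at least $r^d$ marked sites each.

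Let $W\in\mathcal W$. Along some axis, its marked sites have $r$ distinct coordinates. The product of their pairwise distances is less than $n^{r^2/2}$, so it has fewer than $r^2L/2$ prime factors. With probability at least $1/(2d)$, the axis $\nu$ is this axis and the $r$ coordinates are distinct modulo $P$. In that case $W$ has $r$ marked sites in different layers.

Call a window of $\mathcal W$ *good* if it has $r$ such sites, and select $r$ of them. The expected fraction of good windows is at least $1/(2d)$. Hence, with probability at least $1/(4d)$, this fraction is at least $1/(4d)$. Fix such $\nu$ and $P$.

*Part two: equal windows contain twins.* Let $W,W'$ be good windows. Let $u^1,\dots,u^r$ be the selected sites of $W$, and let $v^1,\dots,v^r$ be the sites at the same positions in $W'$. Suppose that no $v^h$ is a twin of $u^h$.

Group the coefficients of the affine functions by layer. Each equation $x(u^h)=x(v^h)$ is affine in these coefficients and involves at most two layers. It does involve the layer of $u^h$:

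- If $v^h$ lies in the same layer, the two digit vectors differ, so a linear coefficient survives.
- Otherwise, the constant coefficient of that layer survives.

By Lemma V.3, the two windows carry the same string with probability at most $N^{-4}$.

With probability at least $1-N^{-2}$, no such pair carries the same string. A position in a window and the site at that position determine the window. Each good window therefore shares its string with at most $r5^dq^{d-1}K$ good windows. Thus
$$\delta(x\circ\pi)\ge\frac{p_\ell(x\circ\pi)}{\ell}\ge\frac{\varepsilon N}{16d\,\ell\,r\,5^dq^{d-1}K}.$$
The claim follows from (4) and (6). ∎

Splicing copies across block boundaries, which a sub-word description cannot do. For that model we paste together random pieces of one dictionary.

**Proposition V.5.** *Let $n$ be large, and let $k$ be a power of two with $k\ge L$ and $2k^2\le n$. For every scan $\pi$, some binary array has $s(x)\le CN/k^d$ and $\delta(x\circ\pi)\gtrsim N/k$.*

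*Proof.* Put $D=n/k\ge2k$ and $V=D^d$, so that $V^2\ge N$.

*The array.* For a residue $\beta$, cut $[0,n)$ at the integers in $[k,n-k]$ that are congruent to $\beta$ modulo $k$. The pieces have length $k$, except that the first and last have length in $[k,2k)$. Their $d$-fold products are called cells.

Give each cell $Q$ an offset $t_Q\in\mathbb Z_D^d$, and give each site $u\in Q$ the *label* $u+t_Q\bmod D$. Within a cell the labels are distinct. Let $e$ be the least cut with $e\ge2D$, so that $e\le3D$. Given $y:\mathbb Z_D^d\to\{0,1\}$, put $x(u)=y(u\bmod D)$ on $\Lambda_e$. Elsewhere, let $x(u)$ be the value of $y$ at the label of $u$.

Write out $\Lambda_e$ as the first block. It contains every $k$-word of the periodic extension of $y$. Cover each piece of $[0,n)$ by one interval of length $k$, or by two if it is longer. This covers every remaining cell by $k$-cubes inside it, and each is copied from $\Lambda_e$. The total volume is at most $(n+2k)^d\le2N$, and the size is at most $CV$.

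*Choice of $\beta$.* In this proof let $r=8L$ and $\ell=2dr$. Any $\ell$ distinct sites are *split* by some coordinate hyperplane, meaning that at least $r$ of them lie on each side. Indeed, let $m_\nu$ be their $r$-th smallest coordinate along $\nu$, counted with multiplicity. Suppose that, for every $\nu$, fewer than $r$ sites exceed $m_\nu$. Then all but at most $2d(r-1)$ of the sites equal $(m_1,\dots,m_d)$, which is impossible.

Discard the windows of length $\ell$ that meet $\Lambda_{3D}$ or leave $[k,n-k)^d$. There are at most $\ell((3D)^d+2dkn^{d-1})=o(N)$ of them, so at least $N/2$ windows remain. Assign to each a splitting hyperplane. For some $\beta$, at least $N/(2k)$ windows have their hyperplane at a cut. Fix this $\beta$, and let $\mathcal W$ be the family of these windows.

*Choice of offsets.* Draw the offsets independently and uniformly. Let $W\ne W'$ belong to $\mathcal W$. Say that $W'$ *collides* with $W$ if $W$ has sites $u,\tilde u$, on opposite sides of its hyperplane, whose labels equal those of the sites $v,\tilde v$ at the same positions in $W'$.

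Fix $W$, $u$, and $\tilde u$. Since $u\ne v$, equality of their labels requires that they lie in different cells. The same holds for $\tilde u,\tilde v$. A collision thus prescribes the difference of offsets for two pairs of cells.

- If the two unordered pairs are different, this has probability $V^{-2}$.
- If they coincide, it has probability at most $V^{-1}$. In this case $v$ lies in the cell of $\tilde u$, which leaves at most $(2k)^d\le V$ choices of $W'$.

The expected number of windows colliding with $W$ is therefore at most $\ell^2(N/V^2+1)\le2\ell^2$. Also, the labels in $W$ are pairwise distinct except with probability at most $\ell^2/V\le1/4$. By Markov's inequality and averaging, we can fix the offsets so that at least half of the windows in $\mathcal W$ have distinct labels and at most $8\ell^2$ colliding windows. Call these windows good.

*Choice of $y$.* Draw $y$ uniformly. Let $W$ be good, and let $W'\in\mathcal W$ be another window that does not collide with it. On one side of the hyperplane, every label of $W$ differs from the corresponding label of $W'$. Lemma V.3, with single bits as groups, shows that the strings agree with probability at most $N^{-4}$.

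So, for some $y$, each good window shares its string with at most $8\ell^2+1$ windows of $\mathcal W$. Hence $\delta(x\circ\pi)\ge N/\big(4k\ell(8\ell^2+1)\big)$. ∎

**Proposition V.6.** *Let $k,m,Y_\gamma$ be as in Lemma IV.2. Let $x$ be an array on $\Lambda_n$ over $\{0,1\}\times\mathbb Z_4^d$ whose second component is $u+v\bmod4$ for a fixed $v$. Suppose that $x$ contains disjoint copies of $T$ different words $\hat Y_\gamma$, at positions congruent to each other modulo $4m$. Then every Peano-Hilbert scan satisfies*
$$\delta(x\circ H)\ge T\Big(\frac{k}{32m}\Big)^d\ge c\,T\,k^{d^2/(d+1)}.$$

*Proof.* Put $M=8m$. Each dyadic $M$-cube inside one of the copies contains the stamp of a dyadic $m$-cube of $Y_\gamma$. By the congruence assumption, this stamp can be taken at the same relative position in all these $M$-cubes. By Lemma IV.2, the $M$-cubes therefore hold pairwise distinct words.

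Let $\mathcal Q$ be the family of dyadic $8M$-cubes inside the copies. Since $k\ge32m$,
$$|\mathcal Q|\ge T\Big(\frac{4k}{64m}-1\Big)^d\ge T\Big(\frac{k}{32m}\Big)^d.$$
Put $\ell=2(2M)^d$. By (H2), each cube of $\mathcal Q$ contains at least $\ell$ windows of length $\ell$. It suffices to show that all windows of this length inside cubes of $\mathcal Q$ carry different strings.

Suppose that two of them, $W$ and $W'$, carry the same string. By (H1), the residues modulo four determine every step of the scan. Thus $W'=W+\tau$ as sequences of sites, for some vector $\tau$.

By (H2), $W$ contains the whole traversal of a dyadic $2M$-cube $Q$. The cube $Q+\tau$ is then visited during one time interval of length $2^dM^d$. Such an interval contains the whole traversals of at least $2^d-1$ dyadic $M$-cubes. If some coordinate of $\tau$ were not divisible by $M$, then $Q+\tau$ would contain at most $2^{d-1}<2^d-1$ of them. Hence $\tau\in M\mathbb Z^d$.

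A dyadic $M$-cube in $Q$ and its translate by $\tau$ are now both dyadic, both lie in the copies, and hold the same word. So $\tau=0$ and $W=W'$. ∎

*Proof of Theorem V.1.* Let $C_1$ be a large constant, and let $k$ be the least power of two with $k\ge L^{C_1}\rho^{-1/d}$. Take the constant in the theorem much larger than $C_1$. Then the tiles below fit into the array, and in case (c) we have $2k^2\le n$.

(a) Fill $\Lambda_n$ with $N/K^d$ hash tiles of side $K:=k$, with $\varepsilon=1$. By (6), the array has a description of size at most $\rho N$. Proposition V.4 gives $\delta(x\circ\pi)\gtrsim N/K\gtrsim\rho^{1/d}N$ with positive probability.

(b) Fill $\Lambda_{n/4}$ with address tiles having different indices $\gamma$, and stamp the result. The number $T$ of tiles satisfies $N/k^d\lesssim T\le N/k^d$. The array has a description of size at most $\rho N$, and Proposition V.6 gives
$$\delta(x\circ H)\gtrsim Nk^{-d/(d+1)}\gtrsim\rho^{1/(d+1)}N.$$

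To obtain a binary array, carry out this construction on $\Lambda_{n/8}$. Replace each of the $2\cdot4^d$ letters by a binary $8$-word, using different numbers of ones for different letters. The size of the description grows by a factor of at most $8^d$. The order in which $H$ visits the dyadic $8$-cubes is a Peano-Hilbert scan of $\Lambda_{n/8}$. Counting ones recovers its substrings of length $\ell$ from the aligned binary substrings of length $8^d\ell$. So $\delta$ decreases by a factor of at most $8^d$.

(c) Apply Proposition V.5. ∎

*Proof of Theorem V.2.* For $j\ge2$, let $h_j$ be the power of two in $[j,2j)$. Put $K_1=4$, $K_j=h_jK_{j-1}$, and $n_j=4K_j$. Then $n_{j+1}/n_j=h_{j+1}\le2\log_2n_j$. At level $j$, the notation $\lesssim$ refers to $n=n_j$.

*The process.* Let $B_1$ be a $4$-word. For $j\ge2$, let $G_j$ be a $K_{j-1}$-word that has a description with disjoint blocks and size $\lesssim1$. These words are chosen below. Define the $K_j$-word $B_j$ by arranging $h_j^d$ copies of $B_{j-1}$ in a cube and replacing the copy at the origin by $G_j$.

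Draw $\omega=(\omega_j)$ from the Haar measure on the compact group $\varprojlim(\mathbb Z/K_j\mathbb Z)^d$. The set $\omega_{j+1}+\Lambda_{n_j}$ meets $\Lambda_{K_j}$ modulo $K_{j+1}$ with probability at most $(5/h_{j+1})^d$. This is summable, since $d\ge2$. So, almost surely, it happens for only finitely many $j$. The formulas
$$x(u)=B_j\big((\omega_j+u)\bmod K_j\big),\qquad u\in\Lambda_{n_j},\quad j\ge j_0(\omega),\tag{7}$$
are then consistent and define an array on $\mathbb Z_{\ge0}^d$.

Translating $\omega$ shifts $x$. The law of $x$ is thus a factor of the rotation action of the dense subgroup $\mathbb Z^d$. It is stationary and ergodic, and has zero entropy.

*Short descriptions.* To describe $B_j$, describe one copy of $B_{j-1}$, copy it to the other places, and describe $G_j$. This adds $\lesssim1$ to the size. Since $j\le\log_2n_j$, the word $B_j$ has a description with disjoint blocks and size $\lesssim1$.

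By (7), $x^{n_j}$ contains a $2\times\dots\times2$ group of complete copies of $B_j$. Describe this group first. Then cover $\Lambda_{n_j}$ by its $4^d$ dyadic $K_j$-cubes. By periodicity, each can be copied from the group. The total volume is at most $2n_j^d$, so $w(x^{n_j})\lesssim1$.

*Part (a).* Let $B_1$ and the first few $G_j$ be zero. For large $j$, let the $G_j$ be independent random hash tiles as in Proposition V.4, with $n=n_j$, $K=K_{j-1}$, $T=1$, and $\varepsilon=(4h_j)^{-d}\gtrsim1$.

Fix $\omega$ for which (7) holds, and let $j$ be large. The array $x^{n_j}$ meets at most $5^d$ copies of $G_j$, and contains at least one completely. Its other symbols are determined by $G_2,\dots,G_{j-1}$. Conditionally on these words, Proposition V.4 gives $\delta(x^{n_j}\circ\pi_j)\gtrsim n_j^{d-1}$ with probability at least $1/(8d)$. This event therefore occurs infinitely often, almost surely. By Fubini's theorem, some fixed sequence $(G_j)$ has this property for almost every $\omega$.

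*Part (b).* Let $B_1$ and the first few $G_j$ be stamps of zero arrays. For large $j$, let $G_j$ be the stamp of an address tile of side $K_{j-1}/4$. Its parameter $k$ satisfies $k\gtrsim n_j$. By (7), $x^{n_j}$ contains a copy of $\hat Y_\gamma$, and its second component is $u+\omega_1\bmod4$. Proposition V.6 with $T=1$ gives the claim. ∎

## VI. Remarks

The descriptions in Theorem V.1(a) and (b) have disjoint blocks, each either copied or written out in full. For $d=2$ they yield macro schemes in the sense of [5] of no larger size. Part (a) thus gives a quantitative form of the remark in [5] that no linearization suits all matrices. The scan must be fixed before the data are seen, since sorting the sites by their symbols compresses any array.

Our comparisons allow logarithmic factors. They are informative when the compression ratio decays faster than every power of $1/\log N$. They make no claim about second-order terms for processes of positive entropy.

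The parsings in Section V are chosen with knowledge of the array, and Theorem V.2 uses pointers that straddle block boundaries. We do not know a sequential algorithm that finds comparably short descriptions. Corollary III.3 restricts the candidates: to gain a power of $N$ over LZ77 along the Peano-Hilbert scan, an algorithm must give up single-block pointers, non-decreasing block sizes, or a fixed fraction of new words at each size.
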